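# Optimal Policies from Every Initial State in Denumerable Risk-Sensitive Control with Norm-Like Cost, for Almost Every Risk Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov control processes with denumerable state space, nonnegative cost, and the risk-averse long-run average criterion. When the cost tends to infinity with the state, we prove that every initial state has an optimal deterministic Markov policy, provided that the risk factor avoids a countable union of compact null sets. No communication, stability, compactness, or continuity condition is imposed. Conversely, every such union consists of exceptional risk factors for some model, and stationary policies do not suffice in general. For near-monotone costs we obtain, at each initial state, a sharp bound on the measure of the exceptional set. Under compactness and semicontinuity conditions we also give a criterion for one stationary policy to be optimal from all states.

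**Key Words.** Risk-sensitive stochastic control, Multichain models, Dynamic programming inequality, Optimal Markov policies.

**AMS Classification.** 90C40 (93E20).

## 1. Introduction

The subject of this paper is the existence of optimal policies, from an arbitrary initial state, for risk-sensitive average cost problems on a denumerable state space. Hernández-Hernández and Marcus [HM, Theorem 4.1] assumed compact action sets, semicontinuous data, and a stationary policy whose average cost is a constant $\rho$ smaller than the lower limit $\kappa$ of the cost at infinity. They solved a dynamic programming inequality (DPI) and obtained a stationary policy that is optimal on the set $H$ where the solution is finite. This set is nonempty, but it may be a single point, and nothing is asserted about the remaining states.

Cavazos-Cadena and Salem-Silva [CS] carried the near-monotone theory to Borel spaces. Optimality at all states has been obtained under additional hypotheses: bounded relative discounted values in [J], and communication conditions combined with near-monotonicity, a Lyapunov condition, or a Doeblin condition in [BM], [BP], [CW], and [C]. See [BB, Section 2] for a survey. These hypotheses force the optimal cost to be constant. In general it is not constant, because transient states affect the risk-sensitive criterion. For finite state spaces the nonconstant case is treated in [CH] and [AC], and the latter obtains an optimal stationary policy. We know of no corresponding existence theorem for denumerable models with near-monotone or norm-like cost.

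Write $\theta=1/\gamma$, where $\gamma>0$ is the risk factor. Our main result, Theorem 4.1, uses neither the compactness and continuity conditions of [HM] nor the policy with constant cost. If $\kappa=\infty$, it provides an optimal Markov policy from *every* initial state, for all $\theta$ outside a countable union of compact null sets. If $0<\kappa<\infty$, it bounds the measure of the set of $\theta$ at which a given state has no optimal policy. In particular, when the hypotheses of [HM] hold at $\theta_0$, this set occupies at most the fraction $\rho/\kappa$ of $(0,\theta_0]$.

Theorem 4.1 thus excludes some risk factors, and its policies need not be stationary. Theorem 5.1 shows that both restrictions are unavoidable, even for finite action sets under all the hypotheses of [HM]. It also shows that the class of exceptional sets and the fraction $\rho/\kappa$ are best possible. Theorem 4.2 concerns stationary policies and a fixed risk factor. It contains the theorem of [HM] and adds a criterion for optimality outside $H$.

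We do not use the discounted game of [HM]. Instead we lower the cost slightly on finite sets, and join the solutions of the perturbed problems into a solution of a time-dependent DPI. Several ingredients have precedents. Strict monotonicity under local perturbations was studied for diffusions in [ABS], and a slight increase of risk sensitivity serves as a stability hypothesis in [AB]. Obtaining compactness from the almost everywhere differentiability of a monotone value is Struwe's monotonicity trick [Su]. Slow switching among stationary policies goes back at least to [FR].

Section 2 fixes the model, and Section 3 develops the time-dependent DPI. The existence theorems are proved in Section 4 and their sharpness in Section 5.

## 2. Preliminaries

**The Control Model.** The state space $S$ is countable, the action space $A$ is a Borel space, and each $x\in S$ has a nonempty Borel set $A(x)$ of admissible actions. Put $\mathbf K=\{(x,a):a\in A(x)\}$. We are given a stochastic kernel $\pi(y|x,a)$ and a Borel cost $c:\mathbf K\to[0,\infty)$.

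Let $\Delta$ be the class of all randomized history-dependent policies, and let $\mathbf F=\prod_xA(x)$. Here a *Markov policy* is a sequence $\{f_t\}$ in $\mathbf F$, so it is deterministic. It is *stationary* if $f_t$ does not depend on $t$. The law of the state-action process $\{(x_t,a_t)\}$ under $\delta\in\Delta$, started at $x$, is $P_x^\delta$.

For a Borel function $g:\mathbf K\to\mathbb R$ that is bounded below, define
$$
\Lambda(x,\delta;g)=\limsup_{T\to\infty}\frac1T\log E_x^\delta\exp\sum_{t=0}^{T-1}g(x_t,a_t),
\qquad \Lambda(x;g)=\inf_{\delta\in\Delta}\Lambda(x,\delta;g).
$$
For $\theta>0$ put
$$
\Lambda_x(\theta)=\Lambda(x;\theta c),\qquad
J_\theta(x,\delta)=\frac{\Lambda(x,\delta;\theta c)}{\theta},\qquad
J_\theta(x)=\frac{\Lambda_x(\theta)}{\theta}.
$$
Thus $J_\theta(x,\delta)$ is the criterion of [HM] with $\gamma=1/\theta$. A policy $\delta$ is *$\theta$-optimal at $x$* if $J_\theta(x,\delta)=J_\theta(x)$. If $J_\theta(x)=\infty$, every policy is optimal at $x$. The function $\Lambda_x$ is nonnegative and nondecreasing.

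Let
$$
G_M=\Big\{x:\inf_{a\in A(x)}c(x,a)<M\Big\},\qquad \kappa=\sup\{M: G_M\text{ is finite}\}.
$$
For $S=\{0,1,\dots\}$ we have $\kappa=\liminf_{x\to\infty}\inf_a c(x,a)$. The cost is *norm-like* if $\kappa=\infty$.

The following are the hypotheses of [HM]. They are in force only where we say so.

**Assumption A.1.** Each $A(x)$ is compact, and $c(x,\cdot)$ and $\pi(y|x,\cdot)$ are lower semicontinuous for all $x,y$.

**Assumption A.2** (at $\theta$)**.** There are $\bar f\in\mathbf F$ and $\rho<\kappa$ such that $J_\theta(x,\bar f)=\rho$ for all $x$.

**Remark 2.1.** For $0<M<\kappa$ and $h>0$ we have $\theta c-hM1_{G_M}\le(\theta+h)c-hM$. Hence
$$
\Lambda(x,\delta;\theta c-hM1_{G_M})\le\Lambda(x,\delta;(\theta+h)c)-hM. \tag{2.1}
$$
When $\varphi(\theta)$ is finite, write $D_+\varphi(\theta)=\liminf_{h\downarrow0}[\varphi(\theta+h)-\varphi(\theta)]/h$. Suppose that $\Lambda_x(\theta)<\infty$ and $D_+\Lambda_x(\theta)<M<\kappa$. Then (2.1) gives
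$$
\Lambda(x;\theta c-s1_{G_M})<\Lambda(x;\theta c) \tag{2.2}
$$
for arbitrarily small $s>0$, and so for all $s>0$. The same argument applies to the cost of a fixed policy.

## 3. A Time-Dependent Dynamic Programming Inequality

In this section $g$ is Borel and bounded below, and $\lambda\in\mathbb R$. For $u:S\to[0,\infty]$ define, with $0\cdot\infty=0$,
$$
\mathcal T_gu(x)=\inf_{a\in A(x)}\Big\{e^{g(x,a)}\sum_yu(y)\pi(y|x,a)\Big\}.
$$
This operator is monotone and positively homogeneous.

We start with an auxiliary total cost problem. Set
$$
R(x,\delta)=\sum_{T=0}^\infty e^{-\lambda T}E_x^\delta\exp\sum_{t=0}^{T-1}g(x_t,a_t),\qquad U(x)=\inf_{\delta\in\Delta}R(x,\delta). \tag{3.1}
$$
Part (a) below is the usual argument of negative dynamic programming [Sa]. Part (c) is related to [CH, Lemma 3.1].

**Lemma 3.1.**

(a) *$U\ge1+e^{-\lambda}\mathcal T_gU$.*

(b) *If $\Lambda(x;g)<\lambda$, then $U(x)<\infty$. If $U(x)<\infty$, then $\Lambda(x;g)\le\lambda$.*

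(c) *If $\Lambda(x,\delta;g)<\lambda$, then $P_x^\delta$-almost surely $\Lambda(x_t;g)\le\lambda$ for all $t$.*

*Proof.* If $\Lambda(x,\delta;g)<\lambda$, the terms of (3.1) are eventually bounded by those of a convergent geometric series. The earlier terms are then finite because $g$ is bounded below, so $R(x,\delta)<\infty$. Conversely, $R(x,\delta)<\infty$ implies $\Lambda(x,\delta;g)\le\lambda$. This proves (b).

Given the history up to $x_t$, the continuation of $\delta$ is a policy started at $x_t$. Therefore the terms of (3.1) with $T\ge t$ add up to at least
$$
e^{-\lambda t}E_x^\delta\Big[U(x_t)\exp\sum_{k=0}^{t-1}g(x_k,a_k)\Big].
$$
Taking $t=1$ gives (a). In the situation of (c) this expression is finite, so $U(x_t)<\infty$ almost surely, and (b) applies. □

A *solution of* DPI$(g,\lambda)$ is a sequence of functions $W_t:S\to(-\infty,\infty]$, $t\ge0$, such that
$$
e^{\lambda+W_t(x)}\ge\inf_{a\in A(x)}\Big\{e^{g(x,a)}\sum_ye^{W_{t+1}(y)}\pi(y|x,a)\Big\}\quad\text{for all }t,x, \tag{3.2}
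$$
and
$$
\inf_{t,x}\,\{W_t(x)+\varepsilon t\}>-\infty\quad\text{for every }\varepsilon>0. \tag{3.3}
$$
Its *domain* is $\{x:W_0(x)<\infty\}$. The inequality of [HM] is the case in which $W_t$ does not depend on $t$.

**Lemma 3.2.**

(a) *Given a solution of* DPI$(g,\lambda)$, *there is a Markov policy $\delta$ with $\Lambda(x,\delta;g)\le\lambda$ for all $x$ in its domain. If A.1 holds, $g=\theta c$, and $W_t\equiv W$, then the infimum in (3.2) is attained, and $\delta$ may be any stationary policy attaining it.*

(b) *A countable union of domains of solutions of* DPI$(g,\lambda)$ *is the domain of a solution.*

*Proof.* (a) Choose $f_t(x)$ so that the expression in braces in (3.2) is at most $\exp(\lambda+2^{-t}+W_t(x))$, and let $\delta=\{f_t\}$. Successive conditioning gives
$$
E_x^\delta\exp\Big(\sum_{t=0}^{T-1}g(x_t,a_t)+W_T(x_T)\Big)\le\exp(\lambda T+2+W_0(x)).
$$
By (3.3), $\Lambda(x,\delta;g)\le\lambda+\varepsilon$ on the domain for every $\varepsilon>0$. Under A.1 and with $g=\theta c$, the expression in braces is lower semicontinuous on the compact set $A(x)$, which gives the second assertion.

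(b) Let $W^1,W^2,\dots$ be solutions. By (3.3) we may add a constant to $W^k$ so that $W_t^k\ge-t/k$ for all $t$. Put $W_t=\inf_kW_t^k$. Monotonicity of $\mathcal T_g$ gives (3.2). For $k\ge1/\varepsilon$ we have $W^k_t+\varepsilon t\ge0$, and only finitely many indices remain, so (3.3) holds. The domain of $W$ is the union of the domains. □

The next lemma is the central step. It passes from perturbed problems to the original one with no loss in the rate $\lambda$.

**Lemma 3.3.** *Let $D\subset S$. Suppose that for every $y\in D$ and $s>0$ there is a finite set $G\subset D$ such that*
$$
\Lambda(y;g-s1_G)<\lambda. \tag{3.4}
$$
*Then $D$ is contained in the domain of a solution of* DPI$(g,\lambda)$.

*Proof.* If $D$ is empty, take $W_t\equiv\infty$. Otherwise, by Lemma 3.2(b), it suffices to find a solution whose domain contains a given $x\in D$.

Let $s_n=2^{-n}$. Enlarging $G$ preserves (3.4), so there are finite sets $\{x\}=K_0\subset K_1\subset\cdots\subset D$ with
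$$
\Lambda(y;g-s_n1_{K_{n+1}})<\lambda\qquad\text{for all }y\in K_n.
$$
Let $U_n$ be the function (3.1) for the cost $g-s_n1_{K_{n+1}}$. By Lemma 3.1,
$$
U_n\ge1,\qquad C_n:=\max_{K_n}U_n<\infty,\qquad \mathcal T_gU_n\le\exp(\lambda+s_n1_{K_{n+1}})\,U_n. \tag{3.5}
$$

Choose integers $0=t_0<t_1<\cdots$ with $t_n\ge n\log(C_1\cdots C_n)$. Define weights $\alpha_n(t)$, $t\ge t_n$, by $\alpha_0(0)=1$ and
$$
\alpha_n(t+1)=\begin{cases}e^{-s_n}\alpha_n(t),&t_n\le t<t_{n+1},\\ \alpha_n(t),&t\ge t_{n+1},\end{cases}
\qquad\quad \alpha_{n+1}(t_{n+1})=\frac{\alpha_n(t_{n+1})}{C_{n+1}}.
$$
In particular,
$$
C_{n+1}\alpha_{n+1}(t)\le\alpha_n(t)\qquad\text{for }t\ge t_{n+1}. \tag{3.6}
$$
Define
$$
e^{W_t(y)}=\min\{\alpha_n(t)U_n(y):t_n\le t\}.
$$
Then $W_0(x)=\log U_0(x)<\infty$.

To prove (3.2), fix $t,y$ with $W_t(y)<\infty$, and let $n$ be the largest index attaining this minimum. Since $e^{W_{t+1}}\le\alpha_n(t+1)U_n$, it is enough to show that
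$$
\alpha_n(t+1)\,\mathcal T_gU_n(y)\le e^\lambda\alpha_n(t)U_n(y). \tag{3.7}
$$
If $t<t_{n+1}$, this follows from (3.5) and $\alpha_n(t+1)=e^{-s_n}\alpha_n(t)$. Suppose that $t\ge t_{n+1}$. Then $y\notin K_{n+1}$, since otherwise (3.6) would give
$$
\alpha_{n+1}(t)U_{n+1}(y)\le\alpha_n(t)\le\alpha_n(t)U_n(y),
$$
contrary to the choice of $n$. So (3.7) again follows from (3.5).

To prove (3.3), put $\sigma_k=s_n$ for $t_n\le k<t_{n+1}$. If $n\ge1$ and $t_n\le t<t_{n+1}$, then (3.6) shows that $\alpha_n(t)$ is the smallest weight at time $t$. Thus, for all $y$,
$$
W_t(y)\ge\log\alpha_n(t)=-\sum_{k<t}\sigma_k-\log(C_1\cdots C_n)\ge-\sum_{k<t}\sigma_k-\frac tn.
$$
The right side is $o(t)$, because $\sigma_k\to0$ and $n\to\infty$ with $t$. For $t<t_1$ we have $W_t\ge-t$. This proves (3.3). □

When one finite set serves for all $s$, a suitable set $D$ always exists.

**Lemma 3.4.** *Suppose that $G$ is finite and $\Lambda(x;g-s1_G)<\lambda$ for all $s>0$. Then $x$ belongs to the domain of a solution of* DPI$(g,\lambda)$.

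*Proof.* The sets $D_s=\{y:\Lambda(y;g-s1_G)<\lambda\}$ decrease, as $s\downarrow0$, to a set $D$ containing $x$. Since $G$ is finite, there is $s_0>0$ with $G\cap D_s=G\cap D$ for $s\le s_0$.

Let $y\in D$ and $s\le s_0$. Choose $\delta$ and $\mu$ with $\Lambda(y,\delta;g-s1_G)<\mu<\lambda$. By Lemma 3.1(c) at level $\mu$, the process stays in $D_s$ almost surely. Hence $1_G(x_t)=1_{G\cap D}(x_t)$ for all $t$, and $\Lambda(y;g-s1_{G\cap D})<\lambda$. By monotonicity this also holds for $s>s_0$, so Lemma 3.3 applies. □

## 4. Risk-Sensitive Optimal Policies

We can now prove the main theorem. Neither A.1 nor A.2 is assumed.

**Theorem 4.1.**

(a) *Suppose that $c$ is norm-like. There is a set $N\subset(0,\infty)$, a countable union of compact sets of Lebesgue measure zero, with the following property. For every $\theta\notin N$ and $\lambda\in\mathbb R$,* DPI$(\theta c,\lambda)$ *has a solution whose domain is exactly*
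$$
\{x\in S:\theta J_\theta(x)\le\lambda\}.
$$
*Consequently, for $\theta\notin N$ every initial state has a $\theta$-optimal Markov policy, and one such policy serves all states having the same value of $J_\theta$.*

(b) *Let $0<\kappa\le\infty$ and $x\in S$. If $\Lambda_x(\theta)<\infty$ and $D_+\Lambda_x(\theta)<\kappa$, then there is a $\theta$-optimal Markov policy at $x$. If $J_{\theta_0}(x)<\infty$, the set of $\theta\in(0,\theta_0]$ for which there is none has outer Lebesgue measure at most*
$$
\theta_0\,J_{\theta_0}(x)/\kappa .
$$

*Proof.* We begin with (b). The first assertion follows from (2.2), Lemma 3.4 with $\lambda=\Lambda_x(\theta)$, and Lemma 3.2(a). For the second, $\Lambda_x$ is finite, nonnegative, and nondecreasing on $(0,\theta_0]$. By Lebesgue's theorem it has a finite derivative almost everywhere there, and $\int_0^{\theta_0}\Lambda_x'\le\Lambda_x(\theta_0)$. So the set where $\Lambda_x'\ge\kappa$ has measure at most $\Lambda_x(\theta_0)/\kappa$.

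We turn to (a). Put $D(x,\theta)=\{y:\Lambda_y(\theta)\le\Lambda_x(\theta)\}$. For $x\in S$ and an integer $m\ge1$, let $B(x,m)$ be the set of $\theta\in[1/m,m]$ such that $\Lambda_x(\theta)\le m$ and
$$
\Lambda(x;\theta c-m^{-1}1_G)=\Lambda_x(\theta)\qquad\text{for every finite }G\subset D(x,\theta). \tag{4.1}
$$
Let $N$ be the union of the closures of the sets $B(x,m)$. These closures are compact, and we show that they are null.

Fix a nonempty $B=B(x,m)$ and a number $M>0$. Divide $B$ into finitely many classes according to the set $G_M\cap D(x,\theta)$. We claim that if $\theta<\theta'$ lie in the same class and $h=\theta'-\theta\le1/(mM)$, then
$$
\Lambda_x(\theta')-\Lambda_x(\theta)\ge Mh. \tag{4.2}
$$
Suppose not, and let $G=G_M\cap D(x,\theta)=G_M\cap D(x,\theta')$. Since $G_M$ is finite, there is $\mu$ with
$$
\Lambda_x(\theta')<\mu<\Lambda_x(\theta)+Mh,\qquad \mu<\Lambda_y(\theta')\quad\text{for all }y\in G_M\setminus G.
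$$
Choose $\delta$ with $\Lambda(x,\delta;\theta'c)<\mu$. By Lemma 3.1(c), the process under $P_x^\delta$ almost surely never visits $G_M\setminus G$. Using $hM\le1/m$ and (2.1), we get
$$
\Lambda(x,\delta;\theta c-m^{-1}1_G)\le\Lambda(x,\delta;\theta c-hM1_{G_M})\le\mu-hM<\Lambda_x(\theta).
$$
This contradicts (4.1) and proves (4.2).

On $(0,\sup B)$ the function $\Lambda_x$ is monotone and bounded, so it has a finite derivative almost everywhere. Suppose that it has one at an accumulation point $\tau<\sup B$ of $B$, and take $M>\Lambda_x'(\tau)$. One of the classes associated with $M$ contains a sequence $\theta_k\to\tau$ with $\theta_k\ne\tau$. By (4.2),
$$
|\Lambda_x(\theta_k)-\Lambda_x(\theta_l)|\ge M|\theta_k-\theta_l|
$$
for all large $k,l$. Letting $l\to\infty$ and then $k\to\infty$ gives $\Lambda_x'(\tau)\ge M$, a contradiction. Thus the accumulation points of $B$ form a null set. The other points of its closure are isolated, hence countable. So the closure of $B$ is null.

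Finally, let $\theta\notin N$, $\lambda\in\mathbb R$, and $D=\{y:\Lambda_y(\theta)\le\lambda\}$. Given $y\in D$ and $s>0$, take an integer $m\ge\max\{1/s,\theta,1/\theta,\lambda\}$. Since $\theta\notin B(y,m)$, there is a finite $G\subset D(y,\theta)\subset D$ with
$$
\Lambda(y;\theta c-s1_G)\le\Lambda(y;\theta c-m^{-1}1_G)<\Lambda_y(\theta)\le\lambda.
$$
Lemma 3.3 gives a solution whose domain contains $D$. By Lemma 3.2(a), the domain equals $D$, and there is a Markov policy that is optimal at every $x$ with $\Lambda_x(\theta)=\lambda$. □

The set $N$ is both null and of first category. For $\theta\notin N$, the policy that observes $x_0$ and then follows the corresponding Markov policy is optimal at all states at once. If $S$ is finite, Lemma 3.4 with $G=S$ gives optimal Markov policies for every $\theta$, with arbitrary action sets.

The second theorem concerns stationary policies. Part (a) is the conclusion of [HM, Theorem 4.1] under a hypothesis implied by A.2, and we do not claim it as new; compare [CS]. The new assertion is that the same policy can be made to satisfy (b).

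**Theorem 4.2.** *Assume A.1, fix any $\theta>0$, and let $\rho^*=\inf_xJ_\theta(x)$. There is $f^*\in\mathbf F$ with both of the following properties.*

(a) *If $\rho^*<\kappa$, there is $W:S\to[0,\infty]$ such that $e^{\theta\rho^*+W}\ge\mathcal T_{\theta c}\,e^W$, the set $H=\{W<\infty\}$ is nonempty, and $J_\theta(x,f^*)=\rho^*$ on $H$.*

(b) *The policy $f^*$ is $\theta$-optimal at every $x\in S$ for which the function $\varphi(\tau)=\Lambda(x,f^*;\tau c)$ satisfies $\varphi(\theta)<\infty$ and $D_+\varphi(\theta)<\kappa$.*

*In particular, suppose that $c$ is norm-like and that for each $f\in\mathbf F$ and $x\in S$ there is $\theta'>\theta$ with $J_{\theta'}(x,f)<\infty$. Then $f^*$ is $\theta$-optimal at every state.*

*Proof.* *Step 1.* If $\rho^*\ge\kappa$, put $H=\emptyset$ and take any $f_0\in\mathbf F$. Otherwise choose $M\in(\rho^*,\kappa)$ and numbers $\mu_n\in(\theta\rho^*,\theta M)$ tending to $\theta\rho^*$. Let $U_n$ be given by (3.1) with $g=\theta c$ and $\lambda=\mu_n$. Then $u_n=\inf U_n$ is finite, and Lemma 3.1(a) gives $U_n\ge1+u_n$ outside $G_M$. So the infimum is attained in $G_M$, and, after passing to a subsequence, at a fixed state.

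Define $e^W=\liminf_nU_n/u_n$. Then $W\ge0$, and $W$ vanishes at that state. Given $y$, take a subsequence along which $U_n(y)/u_n\to e^{W(y)}$ and actions attaining $\mathcal T_{\theta c}U_n(y)$ converge. Lemma 3.1(a), A.1, and Fatou's lemma give $\mathcal T_{\theta c}e^W(y)\le e^{\theta\rho^*+W(y)}$. Let $f_0$ attain the infimum in $\mathcal T_{\theta c}e^W$. Then $H$ is closed under $f_0$, and $J_\theta(\cdot,f_0)=\rho^*$ on $H$ by Lemma 3.2(a). Thus (a) holds for every $f^*$ that agrees with $f_0$ on $H$.

*Step 2.* For $f\in\mathbf F$ let $Q_f(y,z)=e^{\theta c(y,f(y))}\pi(z|y,f(y))$, and let $S(x,f)$ be the set of $y$ with $Q_f^k(x,y)>0$ for some $k\ge0$. As in the theory of the convergence parameter [V], consider
$$
L(x,f)=\sup\{n^{-1}\log Q_f^n(y,y):n\ge1,\ y\in S(x,f)\}.
$$
Since $Q_f^{k+jn}(x,y)\ge Q_f^k(x,y)Q_f^n(y,y)^j$, we have $L(x,f)\le\Lambda(x,f;\theta c)$. By A.1, every entry of $Q_f^n$ is lower semicontinuous on the compact space $\mathbf F$. In particular $\{f:y\in S(x,f)\}$ is open, and $L(x,\cdot)$ is lower semicontinuous. Hence the sets
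$$
\{f\in\mathbf F:f=f_0\text{ on }H,\ L(x,f)\le\lambda\},\qquad x\in S,\quad\Lambda_x(\theta)<\lambda<\infty, \tag{4.3}
$$
are closed.

We check that finitely many of them, indexed by $(y_i,\lambda_i)$ with $\lambda_1\le\dots\le\lambda_r$, have a common point. Lemma 3.1 and Lemma 3.2(a), applied to $\log U$, give $f_i\in\mathbf F$ with $\Lambda(y_i,f_i;\theta c)\le\lambda_i$. Put $S_0=H$, $\lambda_0=\theta\rho^*$, and $S_i=S(y_i,f_i)$. For $y\in\bigcup_iS_i$, let $j(y)$ be the least $j$ with $y\in S_j$, and set $f(y)=f_{j(y)}(y)$. Define $f$ arbitrarily elsewhere.

Because $S_j$ is closed under $f_j$, the index $j(\cdot)$ cannot increase along a path of $f$. It is therefore constant on closed paths. For $y\in S(y_i,f)$ and $j=j(y)\le i$, it follows that
$$
Q_f^n(y,y)\le Q_{f_j}^n(y,y)\le e^{n\lambda_j}\le e^{n\lambda_i}.
$$
So $f$ is a common point. By compactness some $f^*$ lies in all the sets (4.3). It agrees with $f_0$ on $H$ and satisfies
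$$
L(x,f^*)\le\Lambda_x(\theta)\qquad\text{for all }x. \tag{4.4}
$$

*Step 3.* Let $x$ be as in (b). By Remark 2.1 there are a finite set $G$ and $s>0$ with
$$
\mu:=\Lambda(x,f^*;\theta c-s1_G)<\varphi(\theta).
$$
Take $\lambda>\max\{\mu,L(x,f^*)\}$. Give a path $(y_0,\dots,y_n)$, $n\ge0$, the weight $e^{-\lambda n}\prod_{k<n}Q_{f^*}(y_k,y_{k+1})$.

For $y\in S(x,f^*)$, let $p(y)$ be the total weight of the paths from $y$ to $y$. It is finite because $\lambda>L(x,f^*)$. Let $q(y)$ be the total weight of the paths from $y$ with $y_1,\dots,y_{n-1}\notin G$. Then $q(y)\le e^sR(y,f^*)$, where $R$ is the series (3.1) for the cost $\theta c-s1_G$. Since $y$ is accessible from $x$, we have $\Lambda(y,f^*;\theta c-s1_G)\le\mu<\lambda$. So $q(y)$ is finite too.

Cut a path from $x$ at its first visit to $G$, say at $z_1$, and at its last visit to $z_1$. Cut it again at its next visit to $G$, say at $z_2$, and at its last visit to $z_2$, and continue in this way. The states $z_i$ are distinct. Hence the total weight of all paths from $x$ is at most
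$$
q(x)\sum_{(z_1,\dots,z_j)}\ \prod_{i=1}^jp(z_i)q(z_i)<\infty,
$$
where the sum runs over the finitely many lists, including the empty one, of distinct elements of $G\cap S(x,f^*)$. That total weight is the series (3.1) for $f^*$ and the cost $\theta c$, so $\varphi(\theta)\le\lambda$.

We conclude that $\varphi(\theta)\le\max\{\mu,L(x,f^*)\}$. Since $\mu<\varphi(\theta)$, (4.4) gives $\varphi(\theta)\le\Lambda_x(\theta)$, which is (b).

For the last assertion, $\varphi$ is convex by Hölder's inequality and finite on $(0,\theta']$. Hence $D_+\varphi(\theta)<\infty=\kappa$. □

## 5. Sharpness

**Theorem 5.1.** *Each of the following occurs in a model with at most three actions per state that satisfies A.1, and satisfies A.2 at every $\theta>0$.*

(a) *Given any countable union $N$ of compact null subsets of $(0,\infty)$: the cost is norm-like, and for every $\theta\in N$ some state has no $\theta$-optimal policy in $\Delta$.*

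(b) *Given $0<\rho<\kappa<\infty$ and $\theta_0>0$: A.2 holds with these values of $\rho$ and $\kappa$, and one fixed state has no $\theta$-optimal policy in $\Delta$ for any $\theta\in[\theta_0(1-\rho/\kappa),\theta_0)$.*

(c) *The cost is norm-like, and for every $\theta>\log2$ one fixed state has a $\theta$-optimal Markov policy but no $\theta$-optimal stationary policy, even a randomized one.*

*Proof.* In all three models the cost depends only on the state. There is an absorbing state $*$ with cost $\rho$, and every other state has an action *quit* that leads to $*$. Always quitting has average cost $\rho$, which gives A.2. A policy that quits with positive probability has $\Lambda(x,\delta;\theta c)\ge\theta\rho$. There is also a state $0$ with cost zero, where the process remains unless it quits.

To an affine function $\ell(\theta)=C\theta-I$ with $C,I>0$ we associate a *trap*. This is a state with cost $C$ whose only action besides quitting stays there with probability $e^{-I}$ and otherwise moves to $0$. Summing over the geometric holding time shows that, without quitting, the growth rate $\Lambda$ from the trap is $\max\{0,\ell(\theta)\}$.

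A *ladder* consists of states $b_1,b_2,\dots$ with costs at least $\rho$, together with nonempty finite sets $\Sigma_n$ of traps. At $b_n$ the controller may quit, *advance* to $b_{n+1}$, or *exit* to a uniformly chosen trap in $\Sigma_n$. Put $v_n=\max_{\ell\in\Sigma_n}\ell$ and $v=\inf_nv_n$. We claim that no policy is $\theta$-optimal at $b_1$ if
$$
0\le v(\theta)<\theta\rho\qquad\text{and}\qquad v_n(\theta)>v(\theta)\ \text{ for all }n. \tag{5.1}
$$
Indeed, exiting at $b_n$ and never quitting has rate $v_n(\theta)$, so $\Lambda_{b_1}(\theta)\le v(\theta)$. A policy that quits with positive probability, or almost surely advances forever, has rate at least $\theta\rho>v(\theta)$. Any other policy never quits and, for some $n$, enters each trap of $\Sigma_n$ with positive probability. Its rate is at least $v_n(\theta)>v(\theta)$.

(a) Let $\rho=1$ and $N=\bigcup_{m\ge1}N_m$, with each $N_m$ compact and null. Write $N_m$ as a finite union of nonempty compact sets $E$ with $(m+3)\operatorname{diam}E\le\min E$. For each such $E$ take $\psi$ and $\mathcal L$ from Lemma A in the Appendix.

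Given $\tau\in E$ and $\varepsilon>0$, that lemma and compactness provide a finite $\Sigma\subset\mathcal L$ with
$$
\max_{\ell\in\Sigma}\ell>\psi\ \text{ on }E,\qquad \max_{\ell\in\Sigma}\ell(\tau)<\psi(\tau)+\varepsilon.
$$
Build a ladder with one trap for each member of $\mathcal L$ and with cost $m+n$ at $b_n$. Let $\Sigma_1,\Sigma_2,\dots$ enumerate the finite subsets of $\mathcal L$ whose maximum exceeds $\psi$ everywhere on $E$. Then $v=\psi$ on $E$, and (5.1) holds for all $\theta\in E$.

Take the disjoint union of these ladders, sharing only $0$ and $*$. Each $m$ contributes finitely many ladders. In each of them all costs are at least $m$, and only finitely many states have cost below any given bound. So the cost is norm-like.

(b) Let $I=\theta_0(\kappa-\rho)$. Take one ladder with all costs equal to $\kappa$, and let $\Sigma_n$ consist of the trap $\kappa\theta-(1-2^{-n})I$. Then $v(\theta)=\kappa\theta-I$, and (5.1) holds for $I/\kappa\le\theta<\theta_0$.

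(c) Let $\rho=1$. Add a state $z$ with cost $1$ whose action other than quitting stays at $z$ or moves to $b_1$, each with probability $1/2$. Give $b_n$ cost $n$. Use no traps, and let the exit from $b_n$ lead to $z$ with probability $e^{-n^3}$ and to $0$ otherwise.

Let $\lambda=\theta-\log2>0$. From $z$, a policy that quits with positive probability has rate at least $\theta$. Any other policy stays at $z$ for $T$ steps with probability $2^{-T}$. Hence $\Lambda_z(\theta)\ge\lambda$.

The stationary policy that exits at $b_n$ and never quits has rate $\lambda_n>\lambda$, where $e^{\lambda_n}$ is the Perron root of its matrix $Q_f$ on $\{z,b_1,\dots,b_n\}$. The equation for first returns to $z$ reads
$$
e^{\lambda_n-\lambda}=1+\exp\big(-n^3+\theta n(n+1)/2-n\lambda_n\big).
$$
So $\lambda_n\to\lambda$, and $\Lambda_z(\theta)=\theta-\log2$ for all $\theta>\log2$. Theorem 4.1(b) gives an optimal Markov policy at $z$.

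Now consider a randomized stationary policy that, started at $z$, almost surely never quits. If it never exits, its cost is infinite. Otherwise its matrix contains both the loop at $z$, of weight $e^\lambda$, and a second cycle through $z$. The irreducible finite submatrix on that cycle has Perron root larger than $e^\lambda$. So no stationary policy is optimal. □

**Remark 5.2.** The Markov policy in Theorem 4.1(a) must be allowed to depend on $J_\theta(x)$. Keep $0$ and $*$ as above, with $\rho=1$. For $n\ge1$, let $y_n$ have cost $n$ and offer a choice between quitting and moving to $w_n$, which has cost $n^3$ and leads to $0$. Let $z$ and $z'$ have cost zero and a single action, leading to $y_n$ with probability proportional to $e^{-n^2}$ and $e^{-n^4}$, respectively. Then $J_\theta(z)\le1$ and $J_\theta(z')=0$ for every $\theta$. A Markov policy that is optimal at $z'$ quits at no $y_n$ at time $1$, so its cost from $z$ is infinite.

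## Appendix

The following lemma supplies the affine functions used in Theorem 5.1(a). Lebesgue measure is denoted by $|\cdot|$.

**Lemma A.** *Let $m\ge1$ be an integer, and let $E\subset(0,\infty)$ be a nonempty compact null set with $(m+3)\operatorname{diam}E\le\alpha:=\min E$. There are a continuous function $\psi:E\to[0,\alpha)$ and a countable family $\mathcal L$ of affine functions with the following properties.*

(i) *Each $\ell\in\mathcal L$ has $\ell(0)<0$ and an integer slope at least $m$, and each slope occurs only finitely often.*

(ii) *For all $\theta,\tau\in E$ and $\varepsilon>0$, some $\ell\in\mathcal L$ satisfies $\ell(\theta)>\psi(\theta)$ and $\ell(\tau)<\psi(\tau)+\varepsilon$.*

*Proof.* Let $d=\alpha/(m+3)$. Since $E$ is compact and null, there are numbers $d=r_m>r_{m+1}>\cdots$ tending to zero such that the closed $r_k$-neighborhoods $O_k$ of $E$ satisfy $\sum_{k>m}|O_k|\le d$. Define
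$$
\psi(\theta)=(m+1)(\theta-\alpha)+\sum_{k>m}|O_k\cap(-\infty,\theta]|.
$$
This function is continuous, and $0\le\psi\le(m+2)d<\alpha$ on $E$. If $\theta<\tau$ are in $E$ and $\tau-\theta\le r_k$, with $k\ge m$, then $[\theta,\tau]\subset O_j$ for $m<j\le k$. Therefore
$$
\psi(\tau)-\psi(\theta)\ge(k+1)(\tau-\theta). \tag{$*$}
$$

For $k\ge m$ and $\theta\in E$, let $\ell_{k,\theta}$ be the affine function with slope $k$ and intercept in $r_{k+1}\mathbb Z$ such that
$$
0<\ell_{k,\theta}(\theta)-\psi(\theta)\le r_{k+1}.
$$
Let $\mathcal L$ consist of these functions. For fixed $k$ the intercepts are bounded, so there are finitely many of them. Also
$$
\ell_{k,\theta}(0)\le\psi(\theta)+r_{k+1}-k\theta<(m+3)d-\alpha=0.
$$
This proves (i).

For (ii), note that $\ell_{k,\theta}(\tau)\le\psi(\theta)+r_{k+1}+k(\tau-\theta)$. If $\tau\le\theta$, the right side is less than $\psi(\tau)+\varepsilon$ for large $k$. If $\tau>\theta$, then $\tau-\theta\le d$, and we choose $k\ge m$ with $r_{k+1}<\tau-\theta\le r_k$. By $(*)$, the right side is then less than $\psi(\tau)$. □
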